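\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,enumerate,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Est}{\texttt{Est}}
\newcommand{\Asc}{\texttt{Ascent}}
\newcommand{\Proj}{\mathrm{Proj}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{A Square-Root Law for Zeroth-Order\\ Nonconvex Minimax Problems with Constraints}
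\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many function values are needed to find an $\epsilon$-stationary point of a smooth minimax problem that is nonconvex in $x$ and concave or strongly concave in $y\in\cY\subset\R^{d_2}$. Existing bounds charge at least $d_2$ values to every descent step. We first design an algorithm in which the maximization costs $\tO(d_2+\sqrt{d_2}\,w\,\epsilon^{-3})$ values in total, where $w$ is the Gaussian width of $\cY$. No sparsity or low-rank structure of the objective is assumed. We then prove that the square root is optimal. On the probability simplex with $n\ge\epsilon^{-2}$ vertices, the maximization costs $\tilde\Theta(n+\sqrt n\,\epsilon^{-3})$ values for every condition number above a constant, including the merely concave case. Finally, we consider well-conditioned problems whose Lagrange multipliers vanish. For these we show that, on \emph{every} compact convex set, the cost per descent step is the metric entropy of the set at a scale of order $\epsilon$, up to logarithms. The lower bounds hold for all randomized algorithms with exact function values, provided that $x$ has sufficiently many coordinates.
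\end{abstract}

\section{Introduction}

A zeroth-order algorithm sees its objective only through function values. Such algorithms are used when the objective is a simulator or a model with hidden internals, as in black-box attacks on neural networks. Their usual guarantees multiply the complexity of a gradient method by the dimension \cite{NS}.

This work examines that multiplication for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_1}}\max_{y\in\cY}f(x,y),
\end{equation}
where $f$ is smooth, nonconvex in $x$ and (strongly) concave in $y$, and $\cY\subset\R^{d_2}$ is compact and convex. Wang, Balasubramanian, Ma and Razaviyayn \cite{WBMR} gave an algorithm that uses $\tO((\kappa d_1+\kappa^2d_2)\epsilon^{-2})$ values, where $\kappa$ is the condition number. They asked for lower bounds, and for structure that improves the dependence on dimension. Their test problem, distributionally robust learning, suggests where to look. There $\cY$ is the simplex of weights on $n$ samples, so $d_2=n$ can be very large, although $\cY$ is much smaller than a ball of the same diameter.

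The first-order theory of \eqref{eq:problem} is well developed. Up to logarithms, the optimal number of gradients is $\sqrt\kappa\,\epsilon^{-2}$ under strong concavity \cite{LJJb,ZYGKH,LTZJ,Wu} and $\epsilon^{-3}$ under concavity \cite{TJNO,LJJb,PZL}. Finite differences convert these upper bounds to function values at a cost factor of $d_1+d_2$.

Less is known about whether this factor is needed. For unconstrained nonconvex minimization, Xia and Yuan \cite{XY} proved that it is. For convex problems, $\ell_1$ geometry is known to help. It gives logarithmic dimension dependence for Lipschitz minimization \cite{DJWW,Shamir} and convex-concave problems \cite{BSG}, and square-root dependence for accelerated unconstrained minimization \cite{GDG}. Dorn et al.\ \cite{Dorn} prove matching lower bounds for convex minimization in $\ell_p$ geometry. These are the closest results that we know. For the smooth class \eqref{eq:problem}, all bounds known to us, beginning with \cite{Liu,WBMR}, are at least $d_2\epsilon^{-2}$. One obstacle is that $\nabla_yf$ can be arbitrarily large at a constrained maximizer, while the variance of a random-direction estimator is proportional to its squared norm.

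{\bf Our Contributions.} Table \ref{tab} summarizes the results.
\begin{enumerate}[(i)]
\item We design Zeroth-Order Proximal Descent with Tracked Ascent (\texttt{ZO-PDTA}). Its dual cost per descent step is $\tO(\sqrt{d_2}\,w/\epsilon)$, whatever the condition number. If the Lagrange multipliers are bounded, the polynomial dependence on $d_2$ disappears.
\item We prove a matching lower bound on the simplex, for every bound on the multipliers. It holds even if $\nabla_xf$ is supplied free of charge. In particular, strong concavity does not reduce the dual cost on a large simplex.
\item For well-conditioned problems with vanishing multipliers, we determine the complexity on every compact convex set. The dimension $d_2$ is replaced by the metric entropy $H$ of the set.
\end{enumerate}

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
Result & Complexity & Set $\cY$ & Multipliers\\\hline
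\texttt{ZO-GDMSA} \cite{WBMR} & $\tO((\kappa d_1+\kappa^2d_2)\epsilon^{-2})$ & any & see Remark \ref{rem:G}\\
Finite differences in \cite{LJJb} & $\tO(\sqrt{\bk}(d_1+d_2)\epsilon^{-2})$ & any & arbitrary\\\hline
Theorem \ref{thm:width} & $\tO(\sqrt{\bk}d_1\epsilon^{-2}+d_2+\sqrt{d_2}\,w\epsilon^{-3})$ & any & arbitrary\\
Theorem \ref{thm:simplex} & $\tilde\Omega(n+\sqrt n\,\epsilon^{-3})$ & simplex, $n\ge\epsilon^{-2}$ & arbitrary\\
Theorem \ref{thm:width} & $\tO(\sqrt{\bk}d_1\epsilon^{-2}+w^2\epsilon^{-5})$ & any & norm at most $1$\\
Theorem \ref{thm:simplex} & $\tilde\Omega(\epsilon^{-5})$ & simplex, $n\ge\epsilon^{-4}$ & norm at most $1$\\
Theorem \ref{thm:net} & $\tO((\sqrt{\bk}d_1+\bk(1+H(c\epsilon)))\epsilon^{-2})$ & any & zero\\
Theorem \ref{thm:entropy} & $\tilde\Omega(H(C\epsilon)\epsilon^{-2})$ & any & zero\\\hline
\end{tabular}}
\caption{Numbers of function values for unit smoothness and unit initial gap. Here $\bk=\min\{\kappa,D^2\epsilon^{-2}\}$ and $D$ is the diameter of $\cY$. The simplex has $w\le\sqrt{2\log n}$. The theorems give the full hypotheses.}
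\label{tab}
\end{table}

Section \ref{sec:prelim} states the assumptions and introduces the gradient estimator. Section \ref{sec:upper} presents the algorithms, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:concl} the remaining questions. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $Z$ is a standard Gaussian vector, and $c,C$ are positive absolute constants that may change from line to line.

\begin{assumption}\label{ass}
The following hold, with $\cY,\ell,\tau,\Delta,G$ known to the algorithm.
\begin{itemize}
\item $\nabla f$ is $\ell$-Lipschitz on $\R^{d_1+d_2}$, and each $f(x,\cdot)$ is $\tau$-strongly concave on $\R^{d_2}$. We allow $\tau=0$ and write $\kappa=\ell/\tau\in[1,\infty]$.
\item $\cY$ is compact and convex, with diameter $D$.
\item The function $g(x)=\max_{y\in\cY}f(x,y)$ satisfies $g(0)-\inf g\le\Delta$.
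\item $\|\nabla_yf(x,y)\|\le G$ whenever $y$ maximizes $f(x,\cdot)$ on $\cY$. Here $G\in[0,\infty]$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:G}
The number $G$ bounds the Lagrange multiplier of the constraint, and $G=\infty$ imposes nothing. The case $G=0$ says that $\cY$ contains an unconstrained maximizer for each $x$. This is the case covered by the proofs in \cite{WBMR}, which use the inequality $\|\nabla_yf(x,y)\|^2\le2\ell(g(x)-f(x,y))$ on $\cY$.
\end{remark}

We measure $\cY$ in two ways. Its \emph{Gaussian width} is $w=\E\max_{y\in\cY}\ip Zy$, and satisfies $D/3\le w\le D\sqrt{d_2}$. Its \emph{metric entropy} $H(r)$ is the logarithm of the least number of balls of radius $r$, centered in $\cY$, that cover $\cY$. Throughout, $0<\epsilon\le\min\{\ell D,\sqrt{\ell\Delta}\}$ and
\[
T=\frac{\ell\Delta}{\epsilon^2},\qquad \bk=\min\Big\{\kappa,\frac{\ell^2D^2}{\epsilon^2}\Big\},\qquad W=\frac{\ell^2w^2}{\epsilon^2},\qquad d_G=\min\Big\{d_2,\ W\Big(1+\frac G\epsilon\Big)^2\Big\}.
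\]
A tilde hides powers of $\log(2d_1d_2T\ell D/\epsilon)$.

\subsection{Zeroth-order gradient estimator}

A finite difference gives an approximate linear measurement $\ip au$ of a gradient $a$. The estimator of \cite{NS} uses this number to weight the Gaussian direction $u$. Algorithm \ref{alg:est} uses it to accept or reject $u$. The result is the gradient plus \emph{isotropic Gaussian noise of a prescribed level} $\sigma$. Rejection sampling of a noise channel is a classical device; see \cite{FT} for a use in compression. Define
\[
\mathrm{price}(a,\sigma)=\min\{d_2,\ 1+\|a\|^2/\sigma^2\}.
\]

\begin{algorithm}[ht]
\caption{$\Est(a,\sigma)$}\label{alg:est}
\begin{algorithmic}
\STATE \textbf{Input}: measurements $\mathsf m(u)\approx\ip au$, noise level $\sigma$, integer $\Lambda$.
\STATE Draw $u_1,\dots,u_\Lambda\sim N(0,I)$ and set $B=\sigma+2(\Lambda^{-1}\sum_j\mathsf m(u_j)^2)^{1/2}$.
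\STATE If $B^2\ge d_2\sigma^2$, measure all coordinates of $a$, add $\sigma Z$, and return the result.
\STATE Otherwise set $m=\lceil\Lambda B^2/\sigma^2\rceil$. Draw $20m$ vectors $u\sim N(0,I)$, accepting each with probability $\min\{1,\exp(\mathsf m(u)/(\sigma\sqrt m)-1)\}$.
\STATE Return $\sigma/\sqrt m$ times the sum of the first $m$ accepted vectors (zero if there are fewer).
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:est}
Let $0<\gamma<1/2$ and $\Lambda=\lceil C\log(d_2/\gamma)\rceil$. Suppose that $|\mathsf m(u)-\ip au|\le\beta\|u\|$ for all $u$, where $\beta\le c\gamma\sigma/(\Lambda d_2^{3/2})$. Then Algorithm \ref{alg:est} can be coupled with $Z$ so that, with probability at least $1-\gamma$, it returns $a+\sigma Z$ after at most $C\Lambda\,\mathrm{price}(a,\sigma)$ measurements.
\end{proposition}

\subsection{Complexity Measure}

The function $g+\ell\|\cdot-z\|^2$ is $\ell$-strongly convex. Let $x_z$ be its minimizer and $\hat g(z)$ its minimum. Then $\hat g$ is the Moreau envelope of $g$, and $\nabla\hat g(z)=2\ell(z-x_z)$.

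\begin{definition}
A point $z$ is $\epsilon$-stationary if $\|\nabla\hat g(z)\|\le\epsilon$. A randomized algorithm \emph{solves} \eqref{eq:problem} with $Q$ queries if it makes at most $Q$ exact evaluations of $f$, at arbitrary points, and returns an $\epsilon$-stationary point with probability at least $2/3$ for every $f$ satisfying Assumption \ref{ass}.
\end{definition}

If $\kappa<\infty$, then $g$ is $(1+\kappa)\ell$-smooth and $\nabla g(x)=\nabla_xf(x,y^*(x))$, where $y^*(x)$ is the maximizer \cite[Lemma 4.3]{LJJa}. Comparing the gradients of $g+\ell\|\cdot-z\|^2$ at $z$ and $x_z$ gives
\begin{equation}\label{eq:equiv}
\tfrac12\|\nabla\hat g(z)\|\le\|\nabla g(z)\|\le2\kappa\|\nabla\hat g(z)\|.
\end{equation}
Hence our lower bounds also apply to the criterion based on $\nabla g$ in \cite{WBMR}, after changing $\epsilon$ by a constant factor.

\section{Zeroth-order Algorithms for Constrained Minimax Problems}\label{sec:upper}

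After dividing $f$ by $\ell$, we may describe the algorithms for $\ell=1$. For a center $z$, put
\[
x_z(y)=\argmin_x\{f(x,y)+\|x-z\|^2\},\qquad \psi_z(y)=\min_x\{f(x,y)+\|x-z\|^2\}.
\]
The function $\psi_z$ is smooth and concave, with $\nabla\psi_z(y)=\nabla_yf(x_z(y),y)$. Computing $x_z(y)$ to high accuracy takes $\tO(d_1)$ values. After that, each linear measurement of $\nabla\psi_z(y)$ takes two values. We can therefore apply $\Est$ to such a gradient, or to a difference of two of them.

\subsection{Zeroth-Order Proximal Descent with Tracked Ascent}

Algorithm \ref{alg:main} is a proximal point method. It maximizes each $\psi_z$ by Algorithm \ref{alg:asc}, and carries an estimate of the dual gradient from one center to the next. For a small absolute constant $c_0$, set
\begin{gather*}
\alpha=c_0\epsilon^2,\qquad S=\lceil\Delta/\alpha\rceil,\qquad \theta=\tfrac12\min\{\kappa,D^2/\alpha\}^{-1/2},\qquad K=\lceil600/\theta\rceil,\\
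\omega=w^2/\alpha,\qquad d_*=\min\{d_2,\omega(1+G^2/\alpha)\},\qquad P=\lceil\sqrt{d_*/\omega}\,\rceil.
\end{gather*}
Let $\pi=0$ if $\omega\le d_2$, and $\pi=\min\{1/2,\theta\sqrt{\omega/d_2}\}$ otherwise. Given a starting point $q_0$ and a noise level $\sigma$, the ascent routine uses the potentials
\begin{equation}\label{eq:Phi}
\Phi(s)=\max_y\{\ip s{y-q_0}-R(y)\},\qquad \Phi_t(s)=\E\,\Phi(s+2\sigma\sqrt{K-t}\,Z),
\end{equation}
where $R(y)=4\theta\|y-q_0\|^2$ on $\cY$ and $R=+\infty$ elsewhere. The point $q_0+\nabla\Phi_t(s)$ is an average of projections onto $\cY$, and computing it needs no queries.

\begin{algorithm}[ht]
\caption{$\Asc(z,q_0,h_0,\alpha')$}\label{alg:asc}
\begin{algorithmic}
\STATE \textbf{Initialization}: $\sigma=\sqrt{\alpha'/(\omega\theta)}$, $\tilde q_0=q_0$, $s_0=0$, $v_0=q_0+\nabla\Phi_0(0)$.
\FOR{$t=1,\dots,K$}
\STATE $p_t\leftarrow\theta v_{t-1}+\pi\tilde q_{t-1}+(1-\theta-\pi)q_{t-1}$
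\STATE $s_t\leftarrow s_{t-1}+h_{t-1}+\Est(\nabla\psi_z(p_t)-\nabla\psi_z(\tilde q_{t-1}),\sigma)$
\STATE $v_t\leftarrow q_0+\nabla\Phi_t(s_t)$ and $q_t\leftarrow p_t+\theta(v_t-v_{t-1})$
\STATE With probability $\pi$, set $(\tilde q_t,h_t)\leftarrow(q_{t-1},\Est(\nabla\psi_z(q_{t-1}),\sqrt{\alpha'/\omega}))$.
\STATE Otherwise set $(\tilde q_t,h_t)\leftarrow(\tilde q_{t-1},h_{t-1})$.
\ENDFOR
\STATE Return $(q_0+\dots+q_{K-1})/K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Zeroth-Order Proximal Descent with Tracked Ascent (\texttt{ZO-PDTA})}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization}: $z_0=0$ and any $y_0\in\cY$.
\STATE Replace $y_0$ by a point of $\argmax_{y\in\cY}\ip{\Est(\nabla\psi_{z_0}(y_0),D/\sqrt\omega)}{y}$.
\FOR{$j=\lceil\log_2(D^2/\alpha)\rceil,\dots,1$}
\STATE $y_0\leftarrow\Asc(z_0,y_0,\Est(\nabla\psi_{z_0}(y_0),\sqrt{2^j\alpha/\omega}),2^j\alpha)$
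\ENDFOR
\FOR{$k=0,\dots,S-1$}
\STATE If $P$ divides $k$, set $\nu_k\leftarrow\Est(\nabla\psi_{z_k}(y_k),\sqrt{\alpha/\omega})$.
\STATE Otherwise set $\nu_k\leftarrow\nu_{k-1}+\Est(\nabla\psi_{z_k}(y_k)-\nabla\psi_{z_{k-1}}(y_{k-1}),\sqrt{\alpha/(P\omega)})$.
\STATE $y_{k+1}\leftarrow\Asc(z_k,y_k,\nu_k,\alpha)$
\STATE $z_{k+1}\leftarrow$ a point within distance $\sqrt\alpha$ of $x_{z_k}(y_{k+1})$
\ENDFOR
\STATE Return $z_k$ for a uniformly random $k\in\{0,\dots,S-1\}$.
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work. The proximal reduction follows \cite{TJNO,LJJb}. The recursive estimate $\nu_k$ is of the SARAH/SPIDER type \cite{SARAH,SPIDER}, and the pull toward a randomly refreshed snapshot comes from \cite{AZ,KHR}. Smoothing a potential by the noise still to come is related to random playout and perturbed-leader methods \cite{RSS,ALST}.

\begin{theorem}\label{thm:width}
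Under Assumption \ref{ass}, \texttt{ZO-PDTA} solves \eqref{eq:problem} with
\[
\tO\Big(d_G+T\Big[\sqrt{\bk}\,d_1+\sqrt{d_G\min\{W,\bk d_2\}}\Big]\Big)
\]
queries. In particular, with no bound on the multipliers, it uses
\[
\tO\Big(\sqrt{\bk}\,d_1\frac{\ell\Delta}{\epsilon^2}+d_2+\sqrt{d_2}\,w\frac{\ell^2\Delta}{\epsilon^3}\Big)
\]
queries. If $\kappa<\infty$, the guarantee can be changed to $\|\nabla g(\bar x)\|\le\epsilon$ at an additional cost of $\tO(\sqrt\kappa d_1+\min\{\sqrt\kappa d_2,\kappa^4d_G\})$, where the tilde also hides powers of $\log(2\kappa)$.
\end{theorem}

\begin{remark}
The first bound never exceeds the finite-difference bound $\tO(T\sqrt{\bk}(d_1+d_2))$. The square root arises as follows. A descent step changes the multiplier by about $\epsilon$, and estimating such a change well enough to optimize over $\cY$ has price about $W$. Over $P$ steps the errors accumulate, which raises the price per step to $PW$. A fresh estimate costs $d_G$. Balancing $PW$ against $d_G/P$ gives $\sqrt{Wd_G}$.
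\end{remark}

\subsection{Ascent over a Net}\label{sec:net}

When $G=0$ there is no multiplier to track, and the fine structure of $\cY$ can be ignored. Let $\cN\subset\cY$ be a smallest $\sqrt\alpha$-cover. The \emph{net variant} makes three changes.
\begin{itemize}
\item It sets $\omega=\theta^{-2}\log(2|\cN|)$ and $\pi=0$.
\item It omits $h_t$, $\nu_k$ and the initial linear maximization, and updates $s_t=s_{t-1}+\Est(\nabla\psi_z(p_t),\sigma)$.
\item It uses $R=2\theta\|\cdot-q_0\|^2+R_0$ in \eqref{eq:Phi}. Here $R_0$ is the closed convex envelope of the function equal to $2\theta\|\cdot-q_0\|^2$ on $\cN$ and $+\infty$ elsewhere.
\end{itemize}

\begin{theorem}\label{thm:net}
Under Assumption \ref{ass} with $G=0$, the net variant solves \eqref{eq:problem} with
\[
\tO\big(T[\sqrt{\bk}\,d_1+\bk(1+H(c\epsilon/\ell))]\big)
\]
queries.
\end{theorem}

\section{Lower Bounds for Constrained Minimax Problems}\label{sec:lower}

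In this section we assume, for a large absolute constant $C$, that
\begin{equation}\label{eq:regime}
\kappa\ge C,\qquad T\ge C,\qquad d_1\ge CT\log(Td_2).
\end{equation}
Both theorems hold even if every query also returns $\nabla_xf(x,y)$. They therefore isolate the cost of the maximization.

\begin{theorem}\label{thm:entropy}
Assume \eqref{eq:regime}. Let $\cY$ be any compact convex set, let $G\ge0$, and put $\Lambda_0=\log(2d_2\ell D/\epsilon)$. If $H(C\epsilon/\ell)\ge C\Lambda_0^2$, then solving \eqref{eq:problem} requires at least $c\,T\,H(C\epsilon/\ell)/\Lambda_0^2$ queries.
\end{theorem}

\begin{theorem}\label{thm:simplex}
Assume \eqref{eq:regime}. Let $\cY$ be the probability simplex in $\R^n$, where $C\le(\ell/\epsilon)^2\le n$. For $G\in[0,\infty]$, put $n_G=\min\{n,(\ell/\epsilon)^2(1+G/\epsilon)^2\}$. Then solving \eqref{eq:problem} requires at least
\[
\frac c{\log^2n}\Big(n_G+\sqrt{n_G}\,\frac{\ell^2\Delta}{\epsilon^3}\Big)
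\]
queries.
\end{theorem}

\begin{remark}
If $\nabla_xf$ is supplied, our upper bounds hold with $d_1$ replaced by $1$. Theorems \ref{thm:width} and \ref{thm:simplex} then match up to logarithms for every $G$ and every $\kappa\in[C,\infty]$.
\end{remark}

For the primal cost we use the exact-value lower bound of \cite{XY}. It implies that, when $T\ge C$ and $d_1\ge CT\log(2+T)$, finding a point with $\|\nabla\varphi\|\le2\epsilon$ for an $\ell$-smooth $\varphi$ on $\R^{d_1}$ with initial gap $\Delta$ requires $\Omega(d_1T)$ values, even with randomization. By \eqref{eq:equiv}, this applies to \eqref{eq:problem} through $f(x,y)=\varphi(x)-\frac\ell2\|y-y'\|^2$ with $y'\in\cY$. Combining it with the four theorems gives the following.

\begin{corollary}
Assume \eqref{eq:regime}, and let $Q^*$ be the least number of function values that solves \eqref{eq:problem}.
\begin{enumerate}
\item In the setting of Theorem \ref{thm:simplex}, if $\kappa=\mathcal O(1)$ or $d_1\le\sqrt{n_G}$, then
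\[
Q^*=\tilde\Theta\Big(d_1\frac{\ell\Delta}{\epsilon^2}+n_G+\sqrt{n_G}\,\frac{\ell^2\Delta}{\epsilon^3}\Big).
\]
\item For every compact convex $\cY$, if $G=0$ and $\kappa=\mathcal O(1)$, then
\[
\tilde\Omega\big(T[d_1+H(C\epsilon/\ell)]\big)\le Q^*\le\tO\big(T[d_1+H(c\epsilon/\ell)]\big).
\]
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:concl}

The number of function values spent on the maximizing variable depends on the geometry of its constraint set. On a large simplex, the optimal amortized cost of a descent step grows as the square root of the dimension. For well-conditioned problems with vanishing multipliers, it is the metric entropy on every convex set. This addresses both questions of \cite{WBMR} for the deterministic oracle.

Our bounds count queries and do not address running time or noisy values. We have not determined the optimal dependence on $\kappa$ in Theorem \ref{thm:net} or in the primal term. It also remains open to characterize every convex set when the multipliers are large, and to remove the condition on $d_1$ in \eqref{eq:regime}.

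\appendix
\section{Technical Preparations}

\begin{proof}[Proof of Proposition \ref{prop:est}]
Write $d=d_2$. By chi-square concentration, the root mean square of the numbers $\ip a{u_j}$ lies in $[\|a\|/2,2\|a\|]$ except with probability $2e^{-c\Lambda}$. By Markov's inequality, measurement errors change it by at most $\sigma/2$ except with probability $4\beta^2d/\sigma^2$. Outside these events,
\[
\max\{\sigma,\|a\|\}\le B\le2\sigma+4\|a\|.
\]
The number of measurements is at most $C\Lambda\min\{d,B^2/\sigma^2\}$, as required. Fix such a $B$. In the coordinate branch, the output is within total variation distance $\beta\sqrt d/\sigma$ of $N(a,\sigma^2I)$.

In the other branch, $\Lambda\le m\le2\Lambda d$, and $b=a/(\sigma\sqrt m)$ has $\|b\|^2\le1/\Lambda$. The map $r\mapsto\min\{1,e^{r-1}\}$ is $1$-Lipschitz. So, under the natural coupling, exact measurements would change some acceptance decision with probability at most $20m\beta\sqrt d/\sigma$. With exact measurements, each trial succeeds with probability at least $1/(2e)$. Hence $20m$ trials suffice except with probability $e^{-c\Lambda}$.

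An accepted vector has density proportional to the density of $N(b,I)$ times $\min\{1,e^{1-\ip bu}\}$. This factor lies in $[0,1]$, and equals $1$ outside a set of $N(b,I)$-probability at most $e^{-\Lambda/8}$. The accepted law is therefore within total variation distance $e^{-\Lambda/8}$ of $N(b,I)$. A sum of $m$ independent $N(b,I)$ vectors, multiplied by $\sigma/\sqrt m$, has law $N(a,\sigma^2I)$. All the errors add up to at most $C\Lambda d(e^{-c\Lambda}+\beta\sqrt d/\sigma)\le\gamma$.
\end{proof}

In the next lemma and in Appendix \ref{app:upper} we take $\ell=1$. By the minimax theorem, $\max_\cY\psi_z=\hat g(z)$. Let $y_z$ be the maximizer of least norm. Then $(x_z,y_z)$ is a saddle point of $f(x,y)+\|x-z\|^2$, so $x_z=x_z(y_z)$ and $\|\nabla\psi_z(y_z)\|\le G$. Define the dual gap
\[
\Gamma_z(y)=\hat g(z)-\psi_z(y).
\]

\begin{lemma}\label{lem:dual}
The function $\psi_z$ is $\tau$-strongly concave, $x_z(\cdot)$ is $1$-Lipschitz, and
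\begin{equation}\label{eq:lip}
\|\nabla\psi_z(y)-\nabla\psi_{z'}(y')\|\le2\|y-y'\|+2\|z-z'\|.
\end{equation}
Moreover, for $y\in\cY$,
\begin{gather}
\tau\|y-y_z\|^2\le2\Gamma_z(y),\qquad\|\nabla\psi_z(y)-\nabla\psi_z(y_z)\|^2\le4\Gamma_z(y),\label{eq:gap}\\
\|x_z(y)-x_z\|^2\le2\Gamma_z(y),\qquad\Gamma_{z'}(y)\le2\Gamma_z(y)+4\|z'-z\|^2.\label{eq:move}
\end{gather}
\end{lemma}

\begin{proof}
Let $F(x,y)=f(x,y)+\|x-z\|^2$, which is $1$-strongly convex in $x$. Its optimality condition gives $\|x_z(y)-x_{z'}(y')\|\le\|y-y'\|+2\|z-z'\|$. Danskin's formula then gives \eqref{eq:lip}. Strong concavity is preserved by taking a minimum. As for any concave $2$-smooth function on the whole space,
\begin{equation}\label{eq:coco}
\tfrac14\|\nabla\psi_z(y)-\nabla\psi_z(p)\|^2\le\psi_z(p)+\ip{\nabla\psi_z(p)}{y-p}-\psi_z(y)\le\|y-p\|^2.
\end{equation}
Since $\ip{\nabla\psi_z(y_z)}{y-y_z}\le0$, strong concavity and \eqref{eq:coco} imply \eqref{eq:gap}.

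Next, $F(x,y)\ge\psi_z(y)+\frac12\|x-x_z(y)\|^2$ and $F(x_z,y)\le\hat g(z)$. This proves the first part of \eqref{eq:move}. With $h=z'-z$, expanding $\|x-z'\|^2$ gives
\[
\hat g(z')\le\hat g(z)+2\ip{z-x_z}h+\|h\|^2,\qquad
\psi_{z'}(y)\ge\psi_z(y)+2\ip{z-x_z(y)}h-\|h\|^2.
\]
Subtract, and use $2\ip{x_z(y)-x_z}h\le\Gamma_z(y)+2\|h\|^2$.
\end{proof}

The lower bounds use the following standard observation.

\begin{lemma}\label{lem:meas}
Consider adaptive linear measurements of $\mu+\varsigma Z$, where $\mu$ and $Z$ are independent. We may assume that the directions $u_1,u_2,\dots$ are orthonormal. Given $\mu$, the random seed and the past, the $t$-th answer then has law $N(\ip\mu{u_t},\varsigma^2)$.
\end{lemma}

\begin{proof}
The component of a new direction in the span of the earlier ones has a known answer, so it can be removed. By rotation invariance and induction, the projection of $Z$ orthogonal to that span is conditionally standard Gaussian.
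\end{proof}

\section{Convergence analysis of \texttt{ZO-PDTA} (Algorithm \ref{alg:main})}\label{app:upper}

We treat both variants together. We first analyze the \emph{ideal} algorithm, in which each call $\Est(a,\sigma)$ returns $a+\sigma Z$ with a fresh $Z$ and is charged $\mathrm{price}(a,\sigma)$. The constants in this analysis do not depend on $c_0$.

Fix a call of $\Asc$ with $\alpha'\ge\alpha$, and drop $z$ from $\psi_z$ and $\Gamma_z$. In the main variant, put
\[
\cN=\cY,\qquad y^\circ=y_z,\qquad e_t=h_{t-1}-\nabla\psi(\tilde q_{t-1}),\qquad\cD=\sqrt{d_*\min\{\omega,d_2/\theta^2\}}.
\]
In the net variant, let $y^\circ\in\cN$ be nearest to $y_z$, and put $e_t=0$ and $\cD=\omega$. There $\nabla\psi(y_z)=0$, so \eqref{eq:lip} and \eqref{eq:coco} give $\|\nabla\psi(y^\circ)\|^2\le4\alpha$ and $\Gamma(y^\circ)\le\alpha$. In both variants,
\[
s_t=s_{t-1}+b_t+\sigma Z_t,\qquad b_t=\nabla_t+e_t,\qquad\nabla_t:=\nabla\psi(p_t),
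\]
and $b_t$ is determined before $Z_t$ is drawn. Write $\|e\|_\cY=\max_{y,y'\in\cY}\ip e{y-y'}$, so that $\E\|Z\|_\cY=2w$.

\begin{lemma}\label{lem:pot}
For fixed inputs of $\Asc$, all $v_t$ lie in $\cY$ and
\[
\theta\,\E\sum_{t=1}^K\big[\ip{b_t}{y^\circ-v_t}+\theta\|v_t-v_{t-1}\|^2\big]\le4\Gamma(q_0)+C\alpha'.
\]
\end{lemma}

\begin{proof}
The function $R$ is $4\theta$-strongly convex with domain in $\cY$. Hence $\Phi_t$ is convex and $1/(4\theta)$-smooth, $v_t\in\cY$, and for all $s'$,
\[
\Phi_t(s')\ge\Phi_t(s_t)+\ip{v_t-q_0}{s'-s_t}+2\theta\|\nabla\Phi_t(s')-\nabla\Phi_t(s_t)\|^2.
\]
We use this twice. First take $s'=s_{t-1}+2\sigma Z'$ with an independent $Z'$, and average over $Z'$. Since $\Phi_{t-1}(s)=\E\Phi_t(s+2\sigma Z')$, Jensen's inequality gives
\[
\Phi_{t-1}(s_{t-1})\ge\Phi_t(s_t)-\ip{v_t-q_0}{b_t+\sigma Z_t}+2\theta\|v_t-v_{t-1}\|^2.
\]
Next take $s'=s_{t-1}+2\sigma Z_t$ to get
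\[
\Phi_t(s_{t-1}+2\sigma Z_t)\ge\Phi_t(s_t)-\ip{v_t-q_0}{b_t-\sigma Z_t}.
\]
The two left sides have the same expectation, and the inner products with $Z_t$ cancel when the inequalities are averaged. Summing over $t$,
\[
\Phi_0(0)\ge\E\Phi(s_K)+\E\sum_t\big[-\ip{b_t}{v_t-q_0}+\theta\|v_t-v_{t-1}\|^2\big].
\]
Also $\Phi(s_K)\ge\ip{s_K}{y^\circ-q_0}-4\theta\|y^\circ-q_0\|^2$ and $\E s_K=\E\sum_tb_t$. The left side of the lemma is therefore at most $4\theta^2\|y^\circ-q_0\|^2+\theta\Phi_0(0)$.

We have $4\theta^2=\max\{\tau,\alpha/D^2\}$. By \eqref{eq:gap} and the diameter bound, the first term is at most $4\Gamma(q_0)+4\alpha$. For the second, a function and its convex envelope have the same conjugate, so
\[
\Phi(s)\le\max_{y\in\cN}\{\ip s{y-q_0}-2\theta\|y-q_0\|^2\}.
\]
In the main variant this gives $\theta\Phi_0(0)\le2\theta\sigma\sqrt K\,w=2\sqrt{\theta K\alpha\alpha'}$. In the net variant, maximize along each of the at most $|\cN|$ rays from $q_0$. The largest square among $|\cN|$ standard normal variables has mean at most $4\log(2|\cN|)$, so $\theta\Phi_0(0)\le2\sigma^2K\log(2|\cN|)=2\theta K\alpha'$. Finally, $\theta K\le601$.
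\end{proof}

\begin{lemma}\label{lem:asc}
Let the inputs $z,q_0,h_0$ be random, with $\E\|e_1\|_\cY\le3\alpha'$, and let $\bar\Gamma=\E\Gamma(q_0)$. The output $\bar q$ of $\Asc$ satisfies $\E\Gamma(\bar q)\le\bar\Gamma/100+C\alpha'$. The expected price of the call is at most $C\cD(1+\bar\Gamma/\alpha')$.
\end{lemma}

\begin{proof}
We have $q_t=\theta v_t+\pi\tilde q_{t-1}+(1-\theta-\pi)q_{t-1}$, so all iterates lie in $\cY$. Apply the upper bound of \eqref{eq:coco} to $q_t$, and its lower bound to $y^\circ,\tilde q_{t-1},q_{t-1}$, always with $p=p_t$. This yields
\begin{align*}
\Gamma(q_t)+V_t\le{}&\theta\Gamma(y^\circ)+\pi\Gamma(\tilde q_{t-1})+(1-\theta-\pi)\Gamma(q_{t-1})\\
&+\theta\big[\ip{\nabla_t}{y^\circ-v_t}+\theta\|v_t-v_{t-1}\|^2\big],
\end{align*}
where $V_t=\frac\theta4\|\nabla_t-\nabla\psi(y^\circ)\|^2+\frac\pi4\|\nabla_t-\nabla\psi(\tilde q_{t-1})\|^2$.

Replacing $\nabla_t$ by $b_t$ in the bracket changes it by at most $\|e_t\|_\cY$. Given the refresh coins, $e_t$ either equals $e_1$ or has law $N(0,(\alpha'/\omega)I)$. Thus $\E\|e_t\|_\cY\le3\alpha'$. Take expectations, add the identity
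\[
\E\Gamma(\tilde q_t)=(1-\pi)\E\Gamma(\tilde q_{t-1})+\pi\E\Gamma(q_{t-1}),
\]
and sum over $t$. By Lemma \ref{lem:pot},
\begin{equation}\label{eq:sum}
\sum_{t=1}^K\E[\theta\Gamma(q_{t-1})+V_t]\le6\bar\Gamma+C\alpha'.
\end{equation}
Convexity of $\Gamma$ and $\theta K\ge600$ prove the first claim.

For the price, recall that $\sigma^{-2}=\omega\theta/\alpha'$. In both variants $1\le K\le C\sqrt\omega$, using $w\ge D/3$ in the main one. There are three cases.

If $\pi=0$, compare $\nabla_t$ with $\nabla\psi(y^\circ)$. By \eqref{eq:sum} and \eqref{eq:gap}, the expected sum of squared norms passed to $\Est$ is at most $C(\bar\Gamma+\alpha')/\theta$. In the net variant we use $\|\nabla\psi(y^\circ)\|^2\le4\alpha$ here. The price is at most $C\omega(1+\bar\Gamma/\alpha')$, and $\omega\le\cD$.

If $0<\pi<1/2$, the same sum is at most $C(\bar\Gamma+\alpha')/\pi$ by \eqref{eq:sum}. Including refreshes, the price is at most
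\[
K+C\omega\frac\theta\pi\Big(1+\frac{\bar\Gamma}{\alpha'}\Big)+K\pi d_2\le C\sqrt{\omega d_2}\Big(1+\frac{\bar\Gamma}{\alpha'}\Big),
\]
and $\cD=\sqrt{\omega d_2}$.

If $\pi=1/2$, then $\cD\ge d_2/(2\theta)$, and the trivial bound $2Kd_2$ suffices.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:width} and \ref{thm:net}]
Statements about $d_*$ and $\nu_k$ concern only the main variant.

\emph{Warm start.} Let $e$ be the error of the first estimate. By \eqref{eq:coco}, the linear maximization leaves a gap of at most $\|e\|_\cY+D^2$, whose mean is at most $3D^2$. Its price is at most $Cd_*$, since the gradient has norm at most $G+2D$. In the net variant, the gap is at most $D^2$ from the outset.

By \eqref{eq:gap}, $\|\nabla\psi_z(y)\|^2\le2G^2+8\Gamma_z(y)$. Considering $\omega\le d_2$ and $\omega>d_2$ separately, we obtain
\begin{equation}\label{eq:fresh}
\mathrm{price}(\nabla\psi_z(y),\sqrt{\alpha'/\omega})\le Cd_*+C\cD\,\Gamma_z(y)/\alpha'.
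\end{equation}
Induction with Lemma \ref{lem:asc} shows that the expected gap before the call at level $2^j\alpha$ is at most $C2^j\alpha$. The warm start therefore ends with $\E\Gamma_{z_0}(y_0)\le C\alpha$, at expected price $\tO(d_*+\cD)$.

\emph{Descent.} Let $\Gamma_k=\E\Gamma_{z_k}(y_k)$ and $\Gamma_k^+=\E\Gamma_{z_k}(y_{k+1})$. The error $\nu_k-\nabla\psi_{z_k}(y_k)$ is a sum of independent Gaussians with total variance at most $2\alpha/\omega$ per coordinate. Its expected $\|\cdot\|_\cY$ is at most $2\sqrt2\,\alpha$. Lemma \ref{lem:asc} thus gives $\Gamma_k^+\le\Gamma_k/100+C\alpha$. By the definition of $\hat g$,
\begin{equation}\label{eq:descent}
\hat g(z_{k+1})\le\hat g(z_k)-\|z_k-x_{z_k}\|^2+\|z_{k+1}-x_{z_k}\|^2.
\end{equation}
By \eqref{eq:move}, the last term has mean at most $2\alpha+4\Gamma_k^+$. With all sums over $0\le k<S$, it follows that
\begin{align*}
\sum\E\|z_k-x_{z_k}\|^2&\le\Delta+2S\alpha+4\sum\Gamma_k^+,\\
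\sum\E\|z_{k+1}-z_k\|^2&\le2\Delta+8S\alpha+16\sum\Gamma_k^+.
\end{align*}
The second part of \eqref{eq:move} now gives
\[
\sum\Gamma_k\le\Gamma_0+8\Delta+32S\alpha+66\sum\Gamma_k^+\le CS\alpha+0.66\sum\Gamma_k.
\]
Hence all four sums are at most $CS\alpha$. The output $z$ has $\E\|\nabla\hat g(z)\|^2\le C\alpha\le\epsilon^2/10$ when $c_0$ is small.

\emph{Price.} By Lemma \ref{lem:asc}, the calls of $\Asc$ in the main loop have expected price at most $CS\cD$. By \eqref{eq:fresh} and $d_*/P\le\cD$, the fresh estimates $\nu_k$ have expected price at most $C(d_*+S\cD)$. Recursive estimates occur only if $P>1$, and then $P\omega\le2\cD$. By \eqref{eq:lip} and \eqref{eq:gap},
\[
\E\|\nabla\psi_{z_{k+1}}(y_{k+1})-\nabla\psi_{z_k}(y_k)\|^2\le12\big(\E\|z_{k+1}-z_k\|^2+\Gamma_k^++\Gamma_k\big).
\]
Their expected price is therefore also at most $CS\cD$. The total is $\tO(d_*+S\cD)$.

\emph{Implementation.} There are $\tO(SK)$ calls of $\Est$. Choose $\gamma$ in Proposition \ref{prop:est} so that their failure probabilities add up to at most $1/10$.

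We always have $\|z_{k+1}-x_{z_k}\|\le2D$, so \eqref{eq:descent} gives
\[
\|z_k-x_{z_k}\|^2\le\hat g(z_k)-\inf g\le\Delta+4SD^2.
\]
Also $\|x_{z_k}(y)-x_{z_k}\|\le D$ on $\cY$. In particular, the iterates are bounded, and the expectations above are finite. The problem defining $x_{z_k}(y)$ has condition number at most $3$. Gradient descent from $z_k$, with sufficiently fine coordinate differences, reaches any inverse-polynomial accuracy with $\tO(d_1)$ values. Finite differences in $y$ then supply the measurements required by Proposition \ref{prop:est}, with at most four values each.

Couple the real and ideal algorithms call by call. By Markov's inequality, with probability at least $7/10$ all couplings succeed, the output is $\epsilon$-stationary, and the price is at most ten times its expected bound. We may thus impose a cap of $\tO(SKd_1+d_*+S\cD)$ queries. Substituting the parameters proves the main bounds of both theorems.

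\emph{The gradient of $g$.} Let $\kappa<\infty$. Repeat the warm start at the output center $z$, with parameters computed for accuracy $\epsilon/\kappa$. This gives $y$ with $\E\Gamma_z(y)\le C\alpha/\kappa^2$. Return $\bar x$ within distance $\sqrt\alpha/\kappa$ of $x_z(y)$. Since $\nabla g(x_z)=\nabla\hat g(z)$ and $g$ is $2\kappa$-smooth, \eqref{eq:move} gives $\E\|\nabla g(\bar x)\|^2\le C\alpha$. The change of accuracy multiplies $W$ by $\kappa^2$ and $d_G$ by at most $\kappa^4$, which gives the additional cost. The coupling and truncation are applied to the whole run as before.
\end{proof}

\section{Analysis of the lower bounds}

The hard function is a chain with hidden directions, in the spirit of \cite{CDHS}. As in \cite{XY}, progress along the chain requires solving estimation problems. Here these problems live in $\cY$, and one primal coordinate acts as a clock that selects among them.

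\begin{definition}
Let $m,k\ge1$ be integers. An \emph{$(m,k)$-puzzle} for a compact convex set $\cX\subset\R^{d_2}$ is a random pair $(a,b)$ with two properties.
\begin{enumerate}[(i)]
\item Almost surely $a\in\cX$, $\|a\|\le2$, $\|b\|\le k$, and $|\ip{b-a}y|\le10^{-3}$ for all $y\in\cX$.
\item Any procedure that makes $m$ adaptive linear measurements of $b$ and outputs $m$ points has probability at most $1/10$ of outputting a point within distance $1/10$ of $a$.
\end{enumerate}
\end{definition}

The optimality condition for a projection gives
\begin{equation}\label{eq:proj}
\|\Proj_\cX b-a\|^2\le\ip{b-a}{\Proj_\cX b-a}\le2\cdot10^{-3}<20^{-2}.
\end{equation}
In particular, $m<d_2$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_0\ge20$ with the following property. Assume \eqref{eq:regime}, put $\delta=C_0\epsilon/\ell$, and suppose that a translate $\cX$ of $\cY/\delta$ has an $(m,k)$-puzzle. Suppose also that either $G\ge Ck\epsilon$, or $0,b\in\cX$ almost surely. Then solving \eqref{eq:problem} requires at least $cm(1+T/k)$ queries, even if they return $\nabla_xf$.
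\end{lemma}

\begin{proof}
\emph{Construction.} Put $N=1+\lfloor cT/k\rfloor$, $j_r=8k(r-1)+1$ for $1\le r\le N$, $L=j_N$, and $p=\lceil C\log(2Ld_2)\rceil$. The primal variable is $x=(t,x_1,\dots,x_L)\in\R\times(\R^p)^L$. It fits in $\R^{d_1}$ by \eqref{eq:regime}, and any other coordinates are unused. Draw independent copies $(a_r,b_r)$ of the puzzle and independent uniform unit vectors $\xi_1,\dots,\xi_L\in\R^p$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Fix a smooth nonincreasing $B\ge0$ that is constant near $0$, vanishes on $[5,\infty)$, and has $B'\le-1$ on $[1/8,4]$. With $\rho_i=\|x_i-\xi_i\|$, define
\[
A_i=\chi(4\rho_i),\qquad\bar A_i=\chi(8\rho_i),\qquad B_i=B(\rho_i),\qquad A_0=1,\qquad A_{L+1}=0.
\]
Let $\vartheta(t)=\int_{-\infty}^t(1-|s|)_+\,ds$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=1-2\sum_{i\le0}\vartheta'(t-i)$, where $i$ runs over integers. Then $\phi\ge-1/4$. For a small constant $\eta\in(0,1)$, put
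\[
\lambda_{j_r}=\eta\,\chi(|t-j_r|)\,\chi(20\|y-a_r\|),
\]
and put $\lambda_i=\eta$ for all other $i$. We call $\lambda_{j_r}$ the $r$-th \emph{lock}. For large constants $C_1,C_2$, let
\[
b(t)=\sum_{r=1}^N\chi\Big(\frac{|t-j_r|}{2k}\Big)b_r,\qquad\Pi(y)=\chi\Big(\frac{\|y\|}{C_2k}\Big)y,
\]
and define
\begin{align*}
f(x,y)={}&C_1\Big[\phi(t)-2\sum_{i=1}^L\bar A_i\vartheta(t-i)\Big]+\sum_{i=1}^L\Big[\tfrac12(\|x_i\|-1)_+^2-(\lambda_iA_{i-1}+A_{i+1})B_i\Big]\\
&+\ip{b(t)}{\Pi(y)}-\tfrac12\|y\|^2.
\end{align*}

\emph{Regularity.} For each $t$, at most one lock and one summand of $b(t)$ are nonzero. We have
\[
\|b(t)\|\le k,\quad\|b'(t)\|\le C,\quad\|b''(t)\|\le C/k.
\]
Also $\|\Pi\|\le2C_2k$, and the first two derivatives of $\Pi$ are bounded by $C$ and $C/(C_2k)$. Choose $C_2\ge6$ large and $\eta$ small. Then $f(x,\cdot)$ is $\frac12$-strongly concave.

The Hessian in $(x_1,\dots,x_L)$, which exists almost everywhere, is block tridiagonal with bounded blocks. At each point, only a bounded number of terms have nonzero derivatives in $t$ or $y$, and their second derivatives are bounded. So $f$ is $\ell_0$-smooth for an absolute constant $\ell_0\ge2$, once $C_1$ is fixed below.

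\emph{The maximizer.} We claim that $y^*(x)=\bar y:=\Proj_\cX b(t)$. Since $\cX$ contains a point of norm at most $2$, we have $\|\bar y\|\le5k$ and $\|b(t)-\bar y\|\le3k$. Thus $\Pi$ is the identity near $\bar y$. If $|t-j_r|<2$, then $b(t)=b_r$, and \eqref{eq:proj} shows that $\chi(20\|y-a_r\|)=1$ near $\bar y$. In all cases $\nabla_yf(x,\bar y)=b(t)-\bar y$, which proves the claim by concavity.

The multiplier therefore has norm at most $3k$, and it vanishes if $0$ and all $b_r$ lie in $\cX$. By property (i), $\max_{y\in\cX}\{\ip{b(t)}y-\frac12\|y\|^2\}\in[-3,3]$. Hence $g(0)-\inf g\le CL$. Property (i) also gives $|\ip{b_r}{\bar y}|\le11k$, so $|\ip{b'(t)}{\bar y}|\le C$. We fix $C_1$ so that, at $\bar y$, the terms outside the first bracket of $f$ have a total $t$-derivative of absolute value at most $C_1-1$.

\emph{Stationary points.} Suppose that $\|\nabla g(x)\|<\eta$. We show that $\rho_i\le1/8$ for all $i$.

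Apart from the penalty $\frac12(\|x_i\|-1)_+^2$, every term involving $x_i$ is a nondecreasing function of $\rho_i$. The derivative of the penalty along $(x_i-\xi_i)/\rho_i$ is at least $(\|x_i\|-1)_+^2/\rho_i$. This is nonnegative, and is at least $1$ if $\rho_i\ge4$. Consequently,
\begin{equation}\label{eq:barrier}
\rho_i>1/8\quad\Longrightarrow\quad\|\nabla_{x_i}f\|\ge\min\{1,\lambda_iA_{i-1}+A_{i+1}\}.
\end{equation}
Let $j$ be the first index with $\rho_j>1/8$. If $j<L$, then \eqref{eq:barrier} gives $A_{j+1}<1$, so $\rho_{j+1}>1/4$. By induction, $\rho_i>1/4$ for all $i>j$. Thus $\bar A_i=1$ for $i<j$ and $\bar A_i=0$ for $i>j$.

Since $\sum_{i\in\mathbb Z}\vartheta'(t-i)=1$, the first bracket has $t$-derivative $-1$ for $t\le j-1$ and $+1$ for $t\ge j+1$. The choice of $C_1$ forces $|t-j|<1$. But then $\lambda_j=\eta$ at $y^*(x)$ and $A_{j-1}=1$, contradicting \eqref{eq:barrier}.

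\emph{Opening the locks is expensive.} Consider an algorithm with $Q\le Nm/2$ queries. A query \emph{touches} puzzle $r$ if $|t-j_r|<4k$. It \emph{opens} lock $r$ if, in addition, $\|y-a_r\|<1/10$. Each query touches at most one puzzle.

Until lock $r$ opens, the answers $(f,\nabla_xf)$ depend on $(a_r,b_r)$ only through one number $\ip{b_r}{\Pi(y)}$ per touching query. A procedure for the puzzle can therefore sample all other data, simulate the algorithm with $\lambda_{j_r}=0$, and list the $y$-components of the first $m$ touching queries. By property (ii), lock $r$ opens within its first $m$ touches with probability at most $1/10$.

If all locks open within $Nm/2$ queries, at least $N/2$ of them open within $m$ touches. By Markov's inequality, this has probability at most $1/5$.

\emph{The locks cannot be bypassed.} Let $f^r$ be $f$ with $A_i,\bar A_i,B_i$ replaced by zero for all $i\ge j_r$. It does not depend on $(\xi_i)_{i\ge j_r}$. The functions $f$ and $f^r$ give the same answer at any query that does not open lock $r$ and has $\rho_i>1/2$ for all $i\ge j_r$.

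For fixed $x_i$, the event $\rho_i\le1/2$ confines $\xi_i$ to a spherical cap of probability at most $e^{-3p/8}$. Run the algorithm on each $f^r$ with the same seed. Except with probability $N(Q+1)Le^{-3p/8}\le1/10$, for every $r$ all queries and the output of run $r$ have $\rho_i>1/2$ for $i\ge j_r$. On this event, if the run on $f$ never opens lock $r$, it coincides with the run on $f^r$. Its output then has $\|\nabla g\|\ge\eta$.

Thus $\|\nabla g\|<\eta$ at the output with probability at most $3/10$, on average over the random function. The same bound holds for some fixed realization.

\emph{Scaling.} By \eqref{eq:equiv}, with $\epsilon_0=\eta/(8\ell_0)$, every $\epsilon_0$-stationary point has $\|\nabla g\|<\eta$. Let $C_0=\ell_0/\epsilon_0$, write $\cX=(\cY-y')/\delta$, and use the objective
\[
(x,y)\mapsto\frac{\ell\delta^2}{\ell_0}f\Big(\frac x\delta,\frac{y-y'}\delta\Big).
\]
It is $\ell$-smooth with condition number at most $2\ell_0$, and accuracy $\epsilon_0$ becomes $\epsilon$. Its initial gap is at most $CL\epsilon^2/\ell$, which is at most $\Delta$ when the constant in $N$ is small and $T\ge C$. Its multipliers have norm at most $Ck\epsilon$, and vanish under the second alternative. It therefore satisfies Assumption \ref{ass}. Since $Nm/2\ge cm(1+T/k)$, the lemma follows.
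\end{proof}

It remains to construct puzzles. The first construction combines the passage from global to local entropy \cite{YB} with a channel capacity argument, as used for sparse recovery in \cite{PW}.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $\cX=\cY/\delta$. It has affine dimension $d\le d_2$ and diameter at most $\bar D=\ell D/\epsilon$. John's theorem gives a point $o$ and a centered $d$-dimensional ellipsoid $\mathcal E$ with $o+\mathcal E\subseteq\cX\subseteq o+d\mathcal E$. The set $\cX'=(o+\cX)/2$ satisfies $\cX'+\mathcal E/2\subseteq\cX$.

Let $M$ be the largest size of a $\frac12$-separated subset of $\cX'$ contained in a unit ball centered in $\cX'$. Consider a ball of radius $r\ge1$ centered in $\cX'$. By shrinking toward its center, we see that an $r/2$-separated subset of its intersection with $\cX'$ has at most $M$ points. So this intersection is covered by $M$ balls of radius $r/2$ centered in $\cX'$. Iterating down to radius $1/2$ gives
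\[
H(\delta)\le C\Lambda_0\log M.
\]

Translate $\cX$ so that the center of a unit ball attaining $M$ is $0$. Let $a$ be uniform on the $M$ points. Let $U$ map the unit ball of $\R^d$ linearly onto $\mathcal E$, and set
\[
b=a+\varsigma UZ,\qquad\varsigma=10^{-3}/(2\sqrt d\,\bar D^2).
\]
The event $\|Z\|\le2\sqrt d$ has probability at least $3/4$. On it, $b\in\cX$ and $\|b-a\|\le10^{-3}/\bar D$, so property (i) holds with $k=2$. Our puzzle is $(a,b)$ conditioned on this event.

To check (ii), first use the unconditioned law. Since $a\in\cX-\cX\subseteq2d\mathcal E$, we have $\|U^{-1}a\|\le2d$. Apply Lemma \ref{lem:meas} to $U^{-1}b$. Each measurement adds at most $\frac12\log(1+4d^2/\varsigma^2)\le C\Lambda_0$ to the mutual information with $a$. A list of $m$ points comes within $1/10$ of at most $m$ of the $M$ candidates. Fano's inequality for lists bounds the success probability by
\[
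\frac{Cm\Lambda_0+\log2}{\log(M/m)}.
\]
Take $m=\lfloor c\log M/\Lambda_0\rfloor$. The hypothesis gives $m\ge1$, and hence $m\ge cH(\delta)/\Lambda_0^2$ after reducing the constant. The displayed bound is at most $1/20$, and conditioning increases it by a factor of at most $4/3$. We obtain an $(m,2)$-puzzle with $0,b\in\cX$. Lemma \ref{lem:chain} completes the proof.
\end{proof}

The second construction hides a sparse vector in noise that is small in each coordinate but large in norm. Its information bound follows the argument of \cite{ACD}.

\begin{proof}[Proof of Theorem \ref{thm:simplex}]
Let $\cX=\cY/\delta$ and $s=\lceil\delta^{-2}\rceil$. The hypotheses ensure that $s$ exceeds any required absolute constant and that $100s\le n$. Fix an integer $n'$ with $100s\le n'\le n$.

\emph{The puzzle.} Form $I\subseteq\{1,\dots,n'\}$ by including each index independently with probability $q=s/n'$. On the first $n'$ coordinates, put
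\[
a=\frac{\mathbf 1_I}{\delta|I|},\qquad b=\frac{\mathbf 1_I+\varsigma Z}{\delta s},\qquad\varsigma=\frac{10^{-4}}{\sqrt{2\log(8n')}},
\]
and let the other coordinates be zero. We condition on the event
\[
\mathcal G=\big\{\big||I|-s\big|\le10^{-4}s,\ \ \varsigma\|Z\|_\infty\le10^{-4}\big\}.
\]
It has probability at least $1/2$, by Chebyshev's inequality and a union bound. On $\mathcal G$ we have $a\in\cX$, $\|a\|\le2$, $\|b\|\le\sqrt{n'/s}$, and $\|b-a\|_\infty\le10^{-3}\delta$. Points of $\cX$ have $\ell_1$-norm $1/\delta$. Thus property (i) holds with $k=\lceil\sqrt{n'/s}\,\rceil$.

\emph{From a list to a support.} Suppose that a procedure as in (ii) succeeds with probability $\zeta$ given $\mathcal G$. For each listed point $y$, let $J(y)$ index its $s$ largest coordinates among the first $n'$.

Suppose that $\mathcal G$ holds and $\|y-a\|\le1/10$. Any pair $i\in I\setminus J(y)$, $i'\in J(y)\setminus I$ has $y_{i'}\ge y_i$. It therefore contributes at least $a_i^2/2\ge1/(4s)$ to $\|y-a\|^2$. There can be at most $0.04s$ disjoint pairs of this kind, so $|J(y)\cap I|\ge0.95s$.

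Use $m$ further measurements to select the set $J=J(y)$ with the largest $\ip b{\mathbf 1_J}$. On $\mathcal G$, the number $\delta s\ip b{\mathbf 1_J}$ is within $10^{-4}s$ of $|J\cap I|$. A success thus yields $|J\cap I|\ge0.9s$. Under the unconditioned law,
\begin{equation}\label{eq:overlap}
\E|J\cap I|\ge0.45\,\zeta s.
\end{equation}

\emph{Information bound.} Apply Lemma \ref{lem:meas} to $\mathbf 1_I+\varsigma Z$, with orthonormal directions $u_1,\dots,u_{2m}$. Let $P_{i,0}$ and $P_{i,1}$ be the laws of the seed and transcript given $i\notin I$ and $i\in I$. Condition on the rest of $I$, and use convexity and the chain rule for relative entropy:
\[
\mathrm{KL}(P_{i,0}\|P_{i,1})\le\frac1{2\varsigma^2}\E\Big[\sum_tu_{t,i}^2\,\Big|\,i\notin I\Big]\le\frac1{\varsigma^2}\E\sum_tu_{t,i}^2.
\]
These divergences sum to at most $2m/\varsigma^2$. By the Pinsker and Cauchy--Schwarz inequalities, the total variation distances sum to at most $\sqrt{n'm}/\varsigma$. Also $\sum_iP_{i,0}(i\in J)\le s/(1-q)\le2s$. Therefore
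\[
\E|J\cap I|=q\sum_iP_{i,1}(i\in J)\le s\big(2q+\sqrt{m/n'}/\varsigma\big)\le0.04s
\]
for $m=\lfloor\varsigma^2n'/2500\rfloor\ge cn'/\log n$. By \eqref{eq:overlap}, $\zeta\le1/10$. This proves property (ii).

\emph{Choice of $n'$.} If $G\ge C\epsilon$, take $n'=\min\{n,\lfloor cs(G/\epsilon)^2\rfloor\}$, with $n'=n$ when $G=\infty$. Choose $c$ small and then $C$ large. Then $n'\ge100s$, the condition on $G$ in Lemma \ref{lem:chain} holds, and $n'$ is comparable to $n_G$. The lemma gives
\[
cm\Big(1+\frac Tk\Big)\ge\frac c{\log n}\big(n'+T\sqrt{sn'}\big)
\]
queries, as claimed.

If $G<C\epsilon$, then $n_G=\Theta(\ell^2/\epsilon^2)$. Consider a face of the simplex with $2s'$ vertices, where $s'=\lfloor c\ell^2/\epsilon^2\rfloor$. Pair its vertices, and put mass $1/s'$ on one vertex of each pair. By the Varshamov--Gilbert bound, $e^{\Omega(s')}$ such points are separated by $\Omega(1/\sqrt{s'})$. For small $c$, the face therefore has entropy $\Omega(s')$ at the scale used in Theorem \ref{thm:entropy}.

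That theorem, applied to the face with $G=0$, gives $\Omega(Ts'/\log^2s')$ queries. The unconstrained maximizers of its hard functions lie in the face, so these functions define the same problems over the whole simplex. This proves the remaining case.
\end{proof}

\end{document}
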